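\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Len}{\mathsf{L}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\CP}{\mathsf{C}_{\mathrm{PPC}}}
\newcommand{\CL}{\mathsf{C}_{\mathrm{PLC}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cp}{\mathsf{c}}

\begin{document}

\title{When Is Nonlinear Private Computation Free\\ for MDS-Coded Databases Over Large Fields?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private polynomial computation (PPC) from noncolluding databases that store a fixed number $f\ge2$ of messages with a linear $[n,k]$ maximum distance separable code, $2\le k<n$. We ask which nonlinear polynomials can be offered alongside the messages without increasing the download cost. We answer this question for pairwise algebraically independent candidates of degree at most $g$, over large fields of characteristic greater than $g$. Suppose that some candidate is not a polynomial in a single linear form. Then, as the field grows, the PPC capacity tends to the capacity of private information retrieval if and only if there are two messages, there is exactly one further candidate, the encoding is systematic, and $k/n\ge2/3$. The converse allows arbitrary answer functions and message lengths. For $f\ge3$ it is explicit and, together with a new scheme, shows that a fixed set of such monomials costs an extra $\Theta((1-k/n)^2)$ per computed symbol on systematic codes of rate at least $2/3$.
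\end{abstract}

\section{Introduction}

Private information retrieval (PIR), which goes back to Chor \emph{et al.} \cite{CGKS}, lets a user download one of $f$ stored messages while hiding its index from each database. The best possible ratio of message size to download is known for replicated databases \cite{SJpir} and for a distributed storage system (DSS) that uses an $[n,k]$ maximum distance separable (MDS) code \cite{BU}.

In private computation, the user asks for one of several candidate functions of the messages \cite{SJpc,MM}. For private linear computation (PLC) this generality is free. If the candidates are the messages and any further linear combinations of them, the capacity is still the PIR capacity \cite{SJpc,OLRKlin}, namely
\begin{equation}\label{eq:plc}
\CL=\Bigl(1+\tfrac kn+\cdots+\bigl(\tfrac kn\bigr)^{f-1}\Bigr)^{-1}.
\end{equation}
On replicated databases, monomials are also free over large fields of suitable characteristic \cite{YLR}, and arbitrary functions are free as $f\to\infty$ \cite[Thm.~2]{SJpc}. The case of one additional nonlinear candidate is treated in \cite{OLRKrep}. For coded databases, schemes for private polynomial computation (PPC) of degree $g$ were given in \cite{Kar,RK,OLRK,OLRKfull,ZYTL}. They exploit the redundancy of the $g$-fold star-product of a Reed-Solomon (RS) code, which disappears when $g(k-1)+1\ge n$. Obead, Lin, Rosnes, and Kliewer \cite{OLRK} obtained improved rates for a small number of messages. They used \eqref{eq:plc} as an outer bound and left open whether coded PPC can reach it. The refined bound of \cite[Thm.~2]{OLRKfull} depends only on the entropies of the candidates, and it tends to \eqref{eq:plc} over large fields when the messages are candidates. A bandwidth bound for a related nonprivate problem, multiplying the two symbols of an RS-coded message, appears in \cite{BW}.

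In this work, we fix $f$ and determine \emph{which} sets of candidate polynomials are free. We assume that $2\le k<n$, that the field is large with characteristic greater than $g$, and that the candidates include the messages and are pairwise algebraically independent. Polynomials in a single linear form are free by \cite{OLRKlin}. Theorem~\ref{thm:main} shows that there is exactly one other free case: two messages and one further polynomial, with a systematic code of rate at least $2/3$. This covers the candidate set $\{x,y,xy\}$ of the examples in \cite{OLRK}, at code rates where the star-product has no redundancy. In all remaining cases the capacity is bounded away from \eqref{eq:plc}. For $f\ge3$ we give an explicit outer bound, and for monomials on high-rate systematic codes we determine the order of the loss. We also raise the rate for the $[4,2]$ system of \cite[Ex.~2]{OLRK} from $0.45$ to $0.625$ over large fields.

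Our converse starts from the recursion of \cite{BU}. When that recursion is tight, the interference in any $k$ answers determines the interference in the others, as was observed for linear PIR schemes in \cite{ZTSL}. We show that this forces additive structure on arbitrary answers, and that a nonlinear polynomial is rarely compatible with this structure. The tools are the entropic Ruzsa inequality \cite{Ruz,Tao} and conditionally independent copies, as used in \cite{ZY,Tao}.

\section{Definitions and Problem Statement}

\subsection{Notation}
Let $[a]\triangleq\{1,\dots,a\}$ and $[a:b]\triangleq\{a,\dots,b\}$. Entropy $\HH$ and mutual information $\II$ are measured in $q$-ary units. We write $U_{\set I}$ for the tuple $(U_j)_{j\in\set I}$. If $U$ is an array with $\beta$ rows and $\set T\subseteq[\beta]$, then $U[\set T]$ is its restriction to the rows in $\set T$, and $\set T^\cp\triangleq[\beta]\setminus\set T$. The set of nonzero rows of $U$ is $\chi(U)$. A function on $\F^f$ is applied to a $\beta\times f$ array row by row. Throughout,
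\[
\rho\triangleq k/n,\qquad \eps\triangleq1-\rho,\qquad \Sigma_s\triangleq1+\rho+\cdots+\rho^{s-1},\qquad \Sigma_0\triangleq0,
\]
so that $\CL=1/\Sigma_f$.

\subsection{Preliminaries}

\begin{definition}
Two nonconstant polynomials in $\F[w_1,\dots,w_f]$ are \emph{parallel} if they are algebraically dependent. A polynomial is \emph{essentially nonlinear} if it is not of the form $p(\ell(w))$ with $\ell$ a linear form and $p$ univariate.
\end{definition}

Two monomials are parallel exactly when they are powers of one monomial, so this extends the terminology of \cite{OLRK}. A monomial is essentially nonlinear when it involves at least two variables. We need two elementary facts.

\begin{lemma}\label{lem:alg}
Let $P=(P_1,\dots,P_N)$ be algebraically independent polynomials of degree at most $g$ in $N$ variables, and let $U$ be uniform on $\F^N$. Then $\HH(U\mid P(U))=O(1/\log q)$, with a constant that depends only on $N$ and $g$.
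\end{lemma}
\begin{proof}
Choose $e$ with $\binom{e+N+1}{N+1}>\binom{ge+N}{N}$. By counting dimensions, for each $i$ there is a nonzero polynomial $F_i$ of degree at most $e$ with $F_i(P(u),u_i)\equiv0$. By algebraic independence, $F_i$ involves its last variable, and its leading coefficient in that variable becomes a nonzero polynomial in $u$ when $P(u)$ is substituted. This polynomial vanishes at $U$ with probability at most $ge/q$. Otherwise, $P(U)$ leaves at most $e$ values for $U_i$. Hence $\HH(U_i\mid P(U))\le\log_qe+ge/q$.
\end{proof}

\begin{lemma}\label{lem:char}
Let $\F$ have characteristic greater than $g$, and let $\phi$ be essentially nonlinear of degree at most $g$. Then two of the partial derivatives of $\phi$ are linearly independent over $\F$. If $f=2$, then $\phi(w+\theta)-\phi(w)$ is a nonzero polynomial for every $\theta\in\F^2\setminus\{0\}$.
\end{lemma}
\begin{proof}
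In this characteristic, a polynomial of degree at most $g$ does not involve any variable in which its derivative is zero. If the derivatives of $\phi$ spanned at most one dimension, a linear change of variables would therefore make $\phi$ univariate. If $\phi(w+\theta)\equiv\phi(w)$, then $\phi(w+z\theta)-\phi(w)$ vanishes for all $z$ in the prime field and has degree at most $g$ in $z$, so it is zero. For $f=2$ this again makes $\phi$ a polynomial in one linear form.
\end{proof}

We also use the Shannon inequality
\begin{equation}\label{eq:common}
\HH(A)\le\HH(A\mid U)+\HH(A\mid V)+\II(U;V)
\end{equation}
and the entropic Ruzsa triangle inequality \cite{Ruz,Tao} (see also \cite[Lem.~1.1]{GMT}). The latter states that independent random variables $U,V,Y$ in a finite abelian group satisfy
\begin{equation}\label{eq:ruzsa}
\HH(U-V)\le\HH(U+Y)+\HH(V+Y)-\HH(Y).
\end{equation}

\subsection{System Model}
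The model is that of \cite{OLRK}, except that any linear MDS code is allowed. The messages $W^{(1)},\dots,W^{(f)}$ are independent uniform $\beta\times k$ matrices over $\F$, each of size $\Len=\beta k$. We write $W$ for all the data, and $W_i$ for the $\beta\times f$ array formed by the $i$-th columns of the messages. Given a generator matrix $\G$ of an $[n,k]$ MDS code with $2\le k<n$, database $j$ stores
\[
C_j=\sum_{i\in[k]}\G_{i,j}W_i\in\F^{\beta\times f}.
\]
Any $k$ of these arrays are independent and uniform, and they determine $W$ row by row.

A database is \emph{systematic} if its column of $\G$ has weight one. No two columns of $\G$ are proportional, so there are $k_0\le k$ systematic databases. After scaling and reordering, $C_j=W_j$ for $j\in[k_0]$. The \emph{encoding} is systematic if $k_0=k$, and the other databases are then called parity databases. For Lagrange encoding, this means that every interpolation point is also an evaluation point.

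\subsection{Private Polynomial Computation for MDS-Coded DSSs}
The candidates $\phi^{(1)},\dots,\phi^{(\mu)}$ are nonconstant polynomials of degree at most $g$. They include the messages, that is, $\phi^{(m)}(w)=w_m$ for $m\in[f]$. A user with index $v$ wants $\phi^{(v)}(W)\triangleq(\phi^{(v)}(W_i))_{i\in[k]}$. It sends random queries $Q_1,\dots,Q_n$ that are independent of $W$, and database $j$ returns an arbitrary function $A_j$ of $(Q_j,C_j)$. We require
\begin{align*}
&\text{[Privacy]}&&\text{for each $j$, the law of $Q_j$ does not depend on $v$,}\\
&\text{[Recovery]}&&\HH\bigl(\phi^{(v)}(W)\mid A_{[n]},Q_{[n]}\bigr)=0.
\end{align*}

\begin{definition}
The rate of a scheme is $\Len/\D$, where $\D$ is the expected total download in $q$-ary units. The capacity $\CP$ is the supremum of the rate over all schemes and all $\beta$.
\end{definition}

In our schemes, an answer from an alphabet of size $M$ is counted as $\log_qM$ symbols, which is approached by running many instances in parallel. The converse uses only $\D\ge\sum_j\HH(A_j\mid Q_j)$. Our main result is the following.

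\begin{theorem}\label{thm:main}
Fix $2\le k<n$, $f\ge2$, and $g\ge2$. There are $\eta>0$ and $q_0$ such that the following holds for every field of size $q\ge q_0$ and characteristic greater than $g$, and for every generator matrix of an $[n,k]$ MDS code. Let the $\mu$ candidates have degree at most $g$, be pairwise nonparallel, and include the $f$ messages and at least one essentially nonlinear polynomial.
\begin{enumerate}
\item If $f=2$, $\mu=3$, the encoding is systematic, and $k/n\ge2/3$, then
\[
0\le\CP^{-1}-\CL^{-1}\le\eps\log_q(3g).
\]
\item In every other case, $\CP\le\CL-\eta$.
\end{enumerate}
\end{theorem}

The first part follows from Theorem~\ref{thm:two} and the known bound $\CP\le\CL$. The second part follows from Theorems~\ref{thm:conv3} and~\ref{thm:conv2}. If no candidate is essentially nonlinear, the user can retrieve the underlying linear form, and $\CP=\CL$ by \cite[Thm.~2]{OLRKlin}.

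\section{A PPC Scheme for Two Messages With Systematic Encoding}

In this section the candidates are $x$, $y$, and a polynomial $\phi(x,y)$. Only systematic databases ever evaluate $\phi$. When the user does not want these evaluations, they serve as substitutes for code symbols, so nothing that is downloaded is wasted.

\subsection{Labels}
The value of $\phi$ and one of its arguments need not determine the other argument. We repair this at small cost.

\begin{lemma}\label{lem:label}
Let $\phi(x,y)$ have degree at most $g$ and involve both variables. There is a function $z(x,y)$ on $\F^2$, called the label, that takes at most $3gq$ values, determines $\phi(x,y)$, and is injective in each variable when the other is fixed.
\end{lemma}
\begin{proof}
The restriction of $\phi$ is a constant polynomial on at most $2g-2$ axis-parallel lines. Call the corresponding values exceptional. View each level set of $\phi$ as the edge set of a bipartite graph on two copies of $\F$. For a nonexceptional value this graph has maximum degree at most $g$, so by K\H{o}nig's theorem it has a proper edge coloring with $g$ colors. For an exceptional value, give $(x,y)$ the color $x+y$. Let $z$ consist of the value and the color. It takes at most $gq+(2g-2)q$ values.
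\end{proof}

\subsection{Achievable PPC Rate}

\begin{theorem}\label{thm:two}
Let two messages be stored with a systematic $[n,k]$ MDS code of rate $k/n\ge2/3$ over any finite field. Let the candidates be $x$, $y$, and a polynomial $\phi$ of degree at most $g$ that involves both variables. Then there is a PPC scheme with $\beta=n$ and
\[
\D/\Len\le1+\rho+\eps\log_q(3g).
\]
If $\phi$ is a permutation of $\F$ in each variable for every value of the other, then $\CP=\CL=n/(n+k)$ exactly.
\end{theorem}
\begin{proof}
Let $r=n-k$, so that $2r\le k$. For each row, a database is asked for one of five things: its symbol $x$, its symbol $y$, the label $z$ of these two symbols, both symbols, or nothing. Among the first three requests, let $v$ correspond to the desired candidate, and let $u,u'$ be the others.

In each of the last $r$ rows, all systematic databases are asked for $v$ and the parity databases for nothing. In row $t\in[k]$, the parity databases are asked for both symbols. In that row, systematic database $j$ is asked for $u$ if $(j-t)\bmod k\in[0:r-1]$, for $u'$ if $(j-t)\bmod k\in[r:2r-1]$, and for both symbols otherwise. Finally, the rows are relabeled by one uniformly random permutation.

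\emph{Privacy.} Each systematic database receives $r$ requests of each of the kinds $x,y,z$, and $k-2r$ requests for both symbols. Each parity database receives $k$ requests for both symbols. These numbers do not depend on $v$, and the order is uniform.

\emph{Recovery.} The last $r$ rows give the desired values directly. We claim that the first $k$ rows are decoded completely. One of $u,u'$ is a message, say $u=y$. Then $y$ is known at all databases except the $r$ that were asked for $u'$, so the MDS property gives $y$ everywhere. These $r$ databases sent $x$ or $z$, so their symbols $x$ are now known by Lemma~\ref{lem:label}. Thus $x$ is missing only at the $r$ databases that were asked for $u$, and it is decoded as well.

\emph{Rate.} If each label is counted as one symbol, the download is $k\bigl(3r+2(k-2r)\bigr)+2kr=k(n+k)$, while $\Len=kn$. Each of the $kr$ labels costs at most $\log_q(3g)$ more. In the permutation case we may take $z=\phi$, and there is no extra cost.
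\end{proof}

The last statement applies, for instance, to $\phi=x+y^3$ when $q\equiv2\pmod3$. The same requests are useful below rate $2/3$.

\begin{example}\label{ex:42}
Take the systematic $[4,2]$ code and the candidates $x,y,xy$ of \cite[Ex.~2]{OLRK}. Table~\ref{tab:q} gives a scheme with $\beta=5$. For every desired function, a systematic database receives $x,y,z,z,-$ and a parity database receives $x,y,*,-,-$, in random order. Each row either gives the desired function directly or is decoded completely as above. As the label we send $xy$ if it is nonzero, and otherwise a flag and $x+y$. This takes $2q-1$ values, so the rate is
\[
\frac{10}{12+4\log_q(2q-1)}.
\]
It exceeds $0.57$ for $q\ge5$ and tends to $5/8$. For comparison, the rate in \cite{OLRK} is $0.45$, downloading everything gives $1/2$, and $\CL=2/3$. By Theorem~\ref{thm:main}, no scheme approaches $2/3$ over large fields of odd characteristic.
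\end{example}

\begin{table}[t]
\centering
\caption{Requests in Example~\ref{ex:42} before the rows are permuted. Here $*$ means both symbols and $-$ means nothing.}
\label{tab:q}
$\begin{array}{|c|cccc|cccc|cccc|}
\hline
\text{desired}&\multicolumn{4}{c|}{x}&\multicolumn{4}{c|}{y}&\multicolumn{4}{c|}{xy}\\
\text{database}&1&2&3&4&1&2&3&4&1&2&3&4\\ \hline
\text{row }1&x&x&-&-&y&y&-&-&z&z&-&-\\
\text{row }2&-&-&x&x&-&-&y&y&z&z&-&-\\
\text{row }3&z&z&y&y&z&z&x&x&x&x&y&y\\
\text{row }4&z&y&*&-&z&x&*&-&y&y&x&x\\
\text{row }5&y&z&-&*&x&z&-&*&-&-&*&*\\ \hline
\end{array}$
\end{table}

\section{A Monomial Scheme for Any Number of Messages}

We now turn to private monomial computation (PMC). The answers below are the signed $2$-sums of \cite{SJpc}, written multiplicatively as in \cite{YLR}. Such answers do not commute with the storage code. We therefore request them only from systematic databases, and use the parity databases to supply side information.

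\begin{theorem}\label{thm:pmc}
Let $f$ messages be stored with a systematic $[n,k]$ MDS code over any finite field, and let $r=\min\{k,n-k\}$. For $\mu$ candidate monomials of any degrees that include the messages, there is a scheme with $\beta=k+(\mu-1)r$ and
\[
\frac\D\Len\le f-\binom f2\frac{r}{k+(\mu-1)r}+f\log_q2.
\]
\end{theorem}
\begin{proof}
A \emph{block} is an ordered list $c_1,\dots,c_\mu\in\F^f$ of rows of one database. The database answers a block as follows. It sends the positions of the zero entries, which takes $f\mu$ bits. It then replaces these entries by ones to obtain $\bar c_1,\dots,\bar c_\mu$, and forms
\[
P_{u,t}\triangleq\phi^{(u)}(\bar c_t)\big/\phi^{(t)}(\bar c_u),\qquad u,t\in[\mu].
\]
It sends the $f\mu-\binom{f+1}2$ symbols $P_{m,t}$ with $m\in[f]$ and $m<t$. These determine all $P_{u,t}$. Indeed, $P_{t,t}=1$ and $P_{t,u}=P_{u,t}^{-1}$, and if $\phi^{(u)}=\prod_mw_m^{e_{u,m}}$, then substitution gives
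\[
P_{u,t}=\prod_{m\in[f]}P_{m,t}^{\,e_{u,m}}P_{m,u}^{-e_{t,m}}\prod_{m,m'\in[f]}P_{m',m}^{\,e_{u,m}e_{t,m'}}.
\]
A user who knows $c_v$ obtains $\phi^{(v)}(\bar c_t)=P_{v,t}\,\phi^{(t)}(\bar c_v)$ for every $t$. The zero positions then give $\phi^{(v)}(c_t)$.

Call row $t\in[k]$ a \emph{key} of systematic database $j$ if $(j-t)\bmod k\in[0:r-1]$. This database sends its other $k-r$ rows in $[k]$ in full. It also answers $r$ disjoint blocks. Each block has one key in position $v$, and the remaining positions are filled with the $(\mu-1)r$ rows outside $[k]$. A fixed set of $r$ parity databases sends all rows in $[k]$ in full. After a uniformly random relabeling of the rows, the law of each query is independent of $v$.

Every row in $[k]$ is received in full from $k$ databases. Hence the user decodes these rows, which include all keys, and then obtains the desired values in all blocks. Apart from at most $f\Len$ bits for the zero positions, the download is
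\[
k\Bigl[(k-r)f+r\Bigl(f\mu-\tbinom{f+1}2\Bigr)\Bigr]+rkf=k\Bigl[f\beta-r\tbinom f2\Bigr].\qedhere
\]
\end{proof}

\section{Numerical Results}

Table~\ref{tab:n} gives the limiting rates, as $q\to\infty$, for a systematic $[14,10]$ RS code. The candidates are the messages and their pairwise products. The star-product of this code with itself is the whole space, so the constructions of \cite{Kar,RK,OLRK,ZYTL} do not apply, and the baseline is to download everything. The outer bound for $f\ge3$ is Theorem~\ref{thm:conv3} below.

\begin{table}[t]
\centering
\caption{Large-field PMC rates for $n=14$, $k=10$, and $g=2$.}
\label{tab:n}
\begin{tabular}{|cc|cccc|}
\hline
$f$&$\mu$&baseline&achievable&outer bound&$\CL$\\ \hline
2&3&0.5000&0.5833&0.5833&0.5833\\
3&6&0.3333&0.3846&0.4455&0.4495\\
4&10&0.2500&0.2875&0.3811&0.3863\\ \hline
\end{tabular}
\end{table}

\section{Converse Bounds}

We call the experiment with desired index $v$ \emph{run $v$}. In any run, $\hh$ and $\ii$ denote entropy and mutual information, conditioned on all queries and divided by $\beta$. By privacy, a quantity that involves only one database is the same in all runs. We have $\D/\beta\ge\sum_j\hh(A_j)$.

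\subsection{Approximate Linearity of the Answers}

For a set $\set L$ of linear forms on $\F^f$, let $E(\set L)\triangleq\sum_j\hh(A_j\mid\set L(W))$. In a given run, let $\sigma(\set L)$ be the average of $\hh(A_{[n]}\mid A_{\set I},\set L(W))$ over all $k$-subsets $\set I\subseteq[n]$. The next lemma is the argument of \cite{BU}, with its slack $\sigma$ retained.

\begin{lemma}\label{lem:rec}
The quantity $E(\set L)$ is the same in all runs, and in every run
\begin{equation}\label{eq:slack}
\hh(A_{[n]}\mid\set L(W))=\rho E(\set L)+\sigma(\set L).
\end{equation}
If $\set L$ has rank $f-s$, then $E(\set L)\ge k\Sigma_s$.
\end{lemma}
\begin{proof}
For $|\set I|=k$, the arrays $C_j$, $j\in\set I$, are independent, and $\set L(W)$ is equivalent to $(\set L(C_j))_{j\in\set I}$. Hence $\hh(A_j\mid\set L(W))=\hh(A_j\mid\set L(C_j))$, and $\hh(A_{\set I}\mid\set L(W))$ is the sum of these terms over $\set I$. Averaging over $\set I$ gives \eqref{eq:slack}. If $s\ge1$, some $w_m$ lies outside the span of $\set L$. In run $m$,
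\[
E(\set L)\ge\hh(A_{[n]}\mid\set L(W))=k+\hh(A_{[n]}\mid\set L(W),W^{(m)})\ge k+\rho E(\set L\cup\{w_m\}),
\]
and the last claim follows by induction.
\end{proof}

Let $C_j^*$ be an independent uniform array, and let $A_j^*$ be the answer to the same query $Q_j$ when the database stores $C_j^*$. For a linear form $\ell$, define
\[
\lambda_j(\ell)\triangleq\hh\bigl(A_j^*\mid A_j,\ C_j^*-C_j,\ \ell(C_j)\bigr).
\]
This quantity is unchanged if the starred and unstarred variables are exchanged. It is zero when the answer is a linear function of $C_j$. The next lemma bounds it by the slack, using $k\ge2$.

\begin{lemma}\label{lem:defect}
Let $b=\min\{n-k,\lfloor k/2\rfloor\}$. In every run, $\sigma(\ell)\ge\frac b{2n}\sum_j\lambda_j(\ell)$.
\end{lemma}
\begin{proof}
Choose disjoint sets $\set J_1,\set J_2,\set J_3\subseteq[n]$ of size $b$, and a further disjoint set $\set J_0$ of size $k-2b$. Form data $W^*$ by keeping $C_{\set J_0\cup\set J_2}$ and replacing $C_{\set J_1}$ with independent uniform arrays. Then $W^*$ is uniform, and its answers satisfy $A^*_{\set J_2}=A_{\set J_2}$. Put
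\[
V=\bigl(C_{\set J_0\cup\set J_3},\ W^*-W,\ \ell(W)\bigr),\qquad\set I_a=\set J_0\cup\set J_a\cup\set J_3\quad(a=1,2).
\]
Since $V$ also determines $C^*_{\set J_0\cup\set J_3}$ and $\ell(W^*)$,
\begin{align*}
\hh(A^*_{\set J_1}\mid A_{\set J_1},V)
&\le\hh(A_{\set J_2}\mid A_{\set J_1},V)+\hh(A^*_{\set J_1}\mid A^*_{\set J_2},V)\\
&\le\hh(A_{[n]}\mid A_{\set I_1},\ell(W))+\hh(A_{[n]}\mid A_{\set I_2},\ell(W)).
\end{align*}
By the MDS property, $V$ is equivalent to $(C_{\set J_0\cup\set J_3},\,C^*_{\set J_1}-C_{\set J_1},\,\ell(C_{\set J_1}))$, and all arrays in $C_{\set I_1}$ and $C^*_{\set J_1}$ are independent. The left side therefore equals $\sum_{j\in\set J_1}\lambda_j(\ell)$. Averaging over the choice of the four sets gives $\frac bn\sum_j\lambda_j(\ell)\le2\sigma(\ell)$.
\end{proof}

\subsection{Three or More Messages}

A user who receives linear answers can also evaluate the desired polynomial on translates of the data. For an essentially nonlinear polynomial, this reveals more than the download can contain.

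\begin{theorem}\label{thm:conv3}
Let $f\ge3$ messages be stored with any generator matrix of an $[n,k]$ MDS code, $2\le k<n$, over a field of characteristic greater than $g$. If the candidates include the messages and an essentially nonlinear polynomial of degree at most $g$, then
\[
\frac1\CP\ge\frac1\CL+\frac{\min\{n-k,\lfloor k/2\rfloor\}}{4n}\bigl(1-\rho^{f-2}\bigr)-O\Bigl(\frac1{\log q}\Bigr),
\]
where the implied constant depends only on $f$ and $g$.
\end{theorem}
\begin{proof}
Let $\phi$ be the essentially nonlinear candidate. By Lemma~\ref{lem:char}, we can order the messages so that $\partial_1\phi,\dots,\partial_d\phi$ is a basis of the span of $\partial_1\phi,\dots,\partial_{f-1}\phi$, with $2\le d\le f-1$. Write $\partial_m\phi=\sum_{i\le d}c_{i,m}\partial_i\phi$ for $d<m<f$, and put $u_i=w_i+\sum_{d<m<f}c_{i,m}w_m$. In the variables $u_1,\dots,u_d,w_{d+1},\dots,w_f$, the derivatives of $\phi$ in $w_{d+1},\dots,w_{f-1}$ vanish. Hence
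\begin{equation}\label{eq:psi}
\phi=\psi(u_1,\dots,u_d,w_f),
\end{equation}
where $\partial_1\psi,\dots,\partial_d\psi$ are linearly independent.

Let $E=E(w_f)$ and $\Lambda=\sum_j\lambda_j(w_f)$. In the run for $\phi$, draw independent uniform data $Z=(Z_1,\dots,Z_{d-1})$ and set $Z_0=0$. Let $\bar A$ consist of the answers to the same queries on all of $W+Z_0,\dots,W+Z_{d-1}$. By the definition of $\lambda_j$,
\begin{equation}\label{eq:up}
\hh(\bar A\mid W^{(f)},Z)\le E+(d-1)\Lambda.
\end{equation}
By recovery, $\bar A$ determines every $\phi(W+Z_a)$. At each of the $\Len$ positions, the Jacobian matrix of these $d$ values with respect to $u$ has entries $\partial_i\psi$ evaluated at $d$ independent points. Its determinant is a nonzero polynomial because the $\partial_i\psi$ are linearly independent. Thus these $d$ values, $w_f$, and the coordinates of the shifts are algebraically independent. With $U=(u_i(W))_{i\le d}$, Lemma~\ref{lem:alg} gives $\hh(U\mid\bar A,W^{(f)},Z)\le k\delta$, where $\delta=O(1/\log q)$. By Lemma~\ref{lem:rec},
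\begin{equation}\label{eq:low}
\hh(\bar A\mid W^{(f)},Z)\ge dk-k\delta+\hh(A_{[n]}\mid U,W^{(f)})\ge k\bigl(d+\rho\Sigma_{f-1-d}-\delta\bigr).
\end{equation}
Put $E'=E-k\Sigma_{f-1}$, which is nonnegative by Lemma~\ref{lem:rec}. From \eqref{eq:up} and \eqref{eq:low},
\[
E'+(d-1)\Lambda\ge k\sum_{i=f-d}^{f-2}(1-\rho^i)-k\delta\ge\frac{k(d-1)}2\bigl(1-\rho^{f-2}\bigr)-k\delta.
\]
The last step uses $1-\rho^i\ge\frac i{f-2}(1-\rho^{f-2})$, which holds by concavity. It follows that $E'+\Lambda\ge\frac k2(1-\rho^{f-2})-k\delta$.

Finally, consider run $f$. By \eqref{eq:slack}, Lemma~\ref{lem:defect}, and $\frac b{2n}\le\rho$,
\[
\frac\D\beta\ge k+\hh(A_{[n]}\mid W^{(f)})\ge k+\rho E+\frac b{2n}\Lambda\ge k\Sigma_f+\frac b{2n}(E'+\Lambda).
\]
Dividing by $k$ completes the proof.
\end{proof}

The large-field gap in Theorem~\ref{thm:conv3} does not shrink as $f$ grows, even if $w_1w_2$ is the only added candidate. For monomials, its dependence on the code rate has the right order.

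\begin{corollary}
In the setting of Theorem~\ref{thm:conv3}, suppose that all $\mu$ candidates are monomials, the encoding is systematic, and $k/n\ge2/3$. Then, as $q\to\infty$,
\[
\frac{\eps^2}4-o(1)\le\frac1\CP-\frac1\CL\le\binom f2(\mu-2)\eps^2+o(1).
\]
\end{corollary}
\begin{proof}
For the lower bound, $b=n-k$ and $1-\rho^{f-2}\ge\eps$. For the upper bound, use Theorem~\ref{thm:pmc} together with $\Sigma_f\ge f-\binom f2\eps$ and $\frac r{k+(\mu-1)r}=\frac\eps{1+(\mu-2)\eps}\ge\eps-(\mu-2)\eps^2$.
\end{proof}

\subsection{Two Messages}

For $f=2$, the answers can be linear in each message separately and still be nonlinear, as in Theorem~\ref{thm:two}. We show that every scheme whose rate is close to $\CL$ must share the main features of that one.

\begin{theorem}\label{thm:conv2}
Fix $2\le k<n$ and $g$, and let $f=2$. Take a sequence of DSSs and candidate sets as in Theorem~\ref{thm:main}, with $q\to\infty$ and characteristic greater than $g$. If they admit schemes whose rates tend to $\CL$, then $k/n\ge2/3$, and all but finitely many of them have systematic encoding and $\mu=3$.
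\end{theorem}

If $\mu>4$, we keep only four candidates, including the messages and an essentially nonlinear one. Passing to a subsequence, we may assume that $\mu$, the zero pattern of $\G$, and the set of indices of the essentially nonlinear candidates are constant. We call the runs for these candidates \emph{nonlinear} and the other runs \emph{linear}.

We write $a\approx a'$ if $a-a'\to0$ along the sequence, and $a\lesssim a'$ if $\limsup(a-a')\le0$. Thus $\sum_j\hh(A_j)\lesssim k(1+\rho)$. We say that $U$ \emph{nearly determines} $V$ if $\hh(V\mid U)\approx0$. For a random set $\set T\subseteq[\beta]$, let $\nu(\set T)\triangleq\mathbb E|\set T|/\beta$. Since $\hh(\set T)\le\log_q2\approx0$, every random $\beta\times2$ array $U$ satisfies
\begin{equation}\label{eq:sparse}
\hh(U)\lesssim2\nu(\chi(U)).
\end{equation}
To \emph{extend} $Q_j$ is to append a variable generated from $Q_j$ and new randomness, by the same rule in every run. This preserves privacy, recovery, and the entropies of all variables defined earlier. Laws and independence are always understood conditionally on the queries. A \emph{fresh} variable is independent of all others.

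Consider a linear run, with candidate $p(\ell)$. The answers nearly determine $\ell(W)$, so $\hh(A_{[n]}\mid\ell(W))\lesssim k\rho$. Hence each sum $\sum_{j\in\set I}\hh(A_j\mid\ell(C_j))$ with $|\set I|=k$ is $\lesssim k\rho$. By Lemma~\ref{lem:rec}, the average of these sums is at least $k\rho$, so all of them are $\approx k\rho$. Using $k<n$ and Lemma~\ref{lem:defect}, we get, for all $j$ and $\set I$,
\begin{equation}\label{eq:tight}
\hh(A_j\mid\ell(C_j))\approx\rho,\qquad\hh(A_{[n]}\mid A_{\set I},\ell(W))\approx0,\qquad\lambda_j(\ell)\approx0.
\end{equation}

A linear answer is unchanged when an element of its kernel is added to the stored array. The next lemma provides a substitute for a uniform element of that kernel.

\begin{lemma}\label{lem:noise}
After extending the queries, there are random $\beta\times2$ arrays $N_1,\dots,N_n$ whose $2n$ columns are independent of each other and of $W$, with the law of $N_j$ depending only on $Q_j$, such that
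\begin{equation}\label{eq:N1}
\hh(N_j)\approx2\eps,\qquad\hh(A_j\mid C_j+N_j)\approx0.
\end{equation}
Moreover, let $N_j'$ have the law of $N_j$ and be coupled with it arbitrarily, and let $\tilde N_j$ be a fresh copy. Then
\begin{equation}\label{eq:N2}
\hh(N_j-N_j'+\tilde N_j)\approx2\eps.
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $j$ and write $C=(X,Y)$. Draw a fresh uniform array $(X^*,Y^*)$ with answer $A^*$. Append $(X^*,A^*)$ to the query and put $N^y=-Y^*$. By \eqref{eq:tight} with $\ell=w_1$,
\[
\hh(N^y)=\hh(Y\mid X,A)\approx\eps,\qquad\hh(A\mid X,Y+N^y)=\lambda(w_1)\approx0.
\]
Consequently, $\hh(Y+N^y\mid X,A)=1+\lambda(w_1)-\hh(A\mid X)\approx\eps$. Applying \eqref{eq:ruzsa} conditionally on $(X,A)$ gives $\hh(N^y-\tilde N^y)\approx\eps$ for a fresh copy $\tilde N^y$.

Construct $N^x$ symmetrically and independently, and put $N=(N^x,N^y)$. Given $C+N$, the columns $X$ and $Y$ are independent, and each of them nearly determines $A$. Thus \eqref{eq:common} gives \eqref{eq:N1}.

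For \eqref{eq:N2}, take fresh copies $\tilde N$ and $\bar N$. Then
\[
\ii(N,N';\,N-\bar N,\,N'-\tilde N)\le\hh(N-\bar N)+\hh(N'-\tilde N)-2\hh(N)\approx0.
\]
By data processing, $\hh(N-N'+\tilde N-\bar N)\approx\hh(\tilde N-\bar N)\approx2\eps$. Adding an independent variable cannot decrease entropy, so $\hh(N-N'+\tilde N)$ lies between $\hh(\tilde N)$ and this quantity.
\end{proof}

We next perturb the data without changing the answers. Nonlinearity forces the perturbation to lie on a small set of coordinates.

\begin{lemma}\label{lem:pert}
The encoding is systematic, and $\hh(C_1\mid A_1)\approx3\eps$. In each nonlinear run there is a random array $\Theta$ such that $C_1+\Theta$ is uniform and has the same answer as $C_1$, and such that $\set T=\chi(\Theta)$ satisfies
\begin{equation}\label{eq:theta}
\nu(\set T)\approx\eps,\qquad\hh(\Theta\mid W)\approx\eps,\qquad\hh\bigl(\tilde N_l[\set T^\cp]\mid\set T\bigr)\approx0\quad(l>k),
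\end{equation}
where $\tilde N_l$ is a fresh copy of $N_l$.
\end{lemma}
\begin{proof}
Fix a nonlinear run, with candidate $\phi$, and put $\hat C_l=C_l+N_l$. By Lemma~\ref{lem:alg}, the answers and either message nearly determine the other message. By \eqref{eq:N1}, we may replace the answers with $\hat C_{[n]}$. The two messages are independent given $\hat C_{[n]}$, so
\begin{equation}\label{eq:dec}
\hh(W\mid\hat C_{[n]})\approx0.
\end{equation}
Define $s_j\triangleq2\rho-\hh(A_j)$. The assumption on the download gives
\begin{equation}\label{eq:sum}
\sum_js_j\gtrsim k\eps.
\end{equation}

\emph{Step 1: A perturbation for each database.} Fix $j$ and let $V=(A_{[n]},\hat C_{[n]\setminus\{j\}})$. Let $(W',N'_{[n]})$ be a conditionally independent copy of $(W,N_{[n]})$ given $V$. Put $\Delta=W'-W$ and $\Gamma_l=C_l'-C_l$. The two data sets have the same answers, so $\phi(W')=\phi(W)$. Also, $\Gamma_l=N_l-N_l'$ for $l\ne j$. We claim that
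\begin{equation}\label{eq:local}
\hh(\Delta\mid W)\approx\hh(\Delta\mid C_j)\approx s_j.
\end{equation}
By \eqref{eq:N1},
\[
\ii(W;V)\le\hh(A_j)+\sum_{l\ne j}\bigl[2-\hh(N_l)+\hh(A_l\mid\hat C_l)\bigr]\approx\hh(A_j)+2\rho(n-1).
\]
Therefore $\hh(\Delta\mid C_j)\ge\hh(\Delta\mid W)\ge\hh(W'\mid W,V)=2k-\ii(W;V)\gtrsim s_j$.

For the other direction, put $\hat\Gamma_l=\Gamma_l+\tilde N_l$ with fresh copies $\tilde N_l$. Let $Z$ be fresh uniform data. Then $\Delta+Z$ is uniform and independent of $\tilde N_{[n]}$, and $(Z,\hat\Gamma_{[n]})$ determines its encoding with these noises added. Hence $\hh(\Delta\mid\hat\Gamma_{[n]})=\hh(\Delta+Z\mid Z,\hat\Gamma_{[n]})\approx0$ by \eqref{eq:dec}. It follows that
\[
\hh(\Delta\mid C_j)\approx\ii(\Delta;\hat\Gamma_{[n]}\mid C_j)\le\sum_l\bigl[\hh(\hat\Gamma_l\mid C_j)-\hh(N_l)\bigr].
\]
The terms with $l\ne j$ are $\lesssim0$ by \eqref{eq:N2}. Since $C_j$ determines the answer to $C_j'$,
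\[
\hh(\hat\Gamma_j\mid C_j)=\hh(C_j'+\tilde N_j\mid C_j)\le\hh(\hat C_j\mid A_j)\approx2-\hh(A_j).
\]
The term with $l=j$ is thus $\lesssim s_j$, which proves \eqref{eq:local}.

\emph{Step 2: The support of the perturbation.} Let $\Delta_i=W_i'-W_i$. If a row of $\Delta_i$ equals $\theta\ne0$, the corresponding row of $W_i$ is a zero of $\phi(w+\theta)-\phi(w)$. By Lemma~\ref{lem:char}, there are at most $gq$ such zeros. Hence
\begin{equation}\label{eq:curve}
\ii(\Delta_i;W_i)\gtrsim\nu(\chi(\Delta_i)).
\end{equation}
Unless $i=j\le k_0$, the arrays $W_i$ and $C_j$ are independent, and then $\ii(\Delta_i;W_i)\le\ii(\Delta;W\mid C_j)\approx0$ by \eqref{eq:local}. For all such $i$, \eqref{eq:curve} and \eqref{eq:sparse} give $\hh(\Delta_i)\approx0$. In particular, $s_j\approx0$ if $j>k_0$.

\emph{Step 3: Systematic databases.} Let $j\le k_0$, $\Theta=\Delta_j$, and $\set T=\chi(\Theta)$. By Step~2, $\hh(\Theta\mid W)\approx s_j$ and $\hh(\Gamma_l-\G_{j,l}\Theta)\approx0$. Thus \eqref{eq:N2} gives
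\begin{equation}\label{eq:par}
\hh(\G_{j,l}\Theta+\tilde N_l)\approx2\eps\qquad(l\ne j).
\end{equation}
Row $j$ of $\G$ has weight at least $n-k+1\ge2$, so $\G_{j,l}\ne0$ for some $l\ne j$. Hence $\hh(\Theta)\lesssim2\eps$. Together with \eqref{eq:curve} and \eqref{eq:sparse}, this yields
\[
s_j+\nu(\set T)\lesssim\hh(\Theta)\lesssim\min\{2\nu(\set T),2\eps\}.
\]
It follows that $s_j\lesssim\nu(\set T)$ and then $s_j\lesssim\eps$. By \eqref{eq:sum}, we must have $k_0=k$ and $s_j\approx\eps$ for every $j\le k$. The last display then forces $\nu(\set T)\approx\eps$ and $\hh(\Theta)\approx2\eps$.

Now take $j=1$. We have $\hh(C_1\mid A_1)=2-2\rho+s_1\approx3\eps$. For $l>k$, the MDS property gives $\G_{1,l}\ne0$. Condition \eqref{eq:par} on $\set T$ and reveal the rows outside $\set T$ first. This gives
\[
2\eps\gtrsim\hh\bigl(\tilde N_l[\set T^\cp]\mid\set T\bigr)+\hh(\Theta\mid\set T).
\]
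Since $\hh(\Theta\mid\set T)\approx2\eps$, the last relation in \eqref{eq:theta} follows.
\end{proof}

The next lemma recovers, in an arbitrary scheme, the rows in which the parity databases of Theorem~\ref{thm:two} are silent.

\begin{lemma}\label{lem:blind}
After extending the queries again, there is a set $\set B\subseteq[\beta]$, determined by the queries, such that in every run $v$,
\begin{equation}\label{eq:B}
\nu(\set B)\approx\eps,\qquad\hh\bigl(C_1\mid A_1,C_1[\set B^\cp]\bigr)\gtrsim\eps,\qquad\hh\bigl(\phi^{(v)}(C_1)\mid A_1,C_1[\set B^\cp]\bigr)\approx0.
\end{equation}
\end{lemma}
\begin{proof}
Fix one nonlinear run. For each $l>k$, extend $Q_l$ by a set $\set B_l$ drawn from the law of $\set T$ in that run, conditioned on $Q_l$ alone. The law of $N_l$ depends only on $Q_l$, so \eqref{eq:theta} gives $\nu(\set B_l)\approx\eps$ and $\hh(N_l[\set B_l^\cp])\approx0$. By privacy, these relations hold in all runs. Hence
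\[
\ii\bigl(C_l;C_l+N_l\mid C_l[\set B_l^\cp]\bigr)\le\hh(N_l[\set B_l^\cp])+2\nu(\set B_l)-\hh(N_l)\approx0,
\]
and \eqref{eq:N1} yields
\begin{equation}\label{eq:blind}
\hh(A_l\mid C_l[\set B_l^\cp])\approx0.
\end{equation}
Put $\set B=\set B_n$. We first prove the second relation in \eqref{eq:B}, together with
\begin{equation}\label{eq:same}
\nu(\set B\setminus\set B_l)\approx0\qquad(l>k).
\end{equation}

\emph{Nonlinear runs.} Take $\Theta$ and $\set T$ from Lemma~\ref{lem:pert} for the run under consideration. Then
\[
2\eps\approx\hh(\tilde N_l\mid\set T)\le\hh(\tilde N_l[\set T^\cp]\mid\set T)+\hh(\tilde N_l[\set B_l^\cp])+2\nu(\set T\cap\set B_l)\approx2\nu(\set T\cap\set B_l).
\]
Thus $\nu(\set T\triangle\set B_l)\approx0$ for all $l>k$, which gives \eqref{eq:same}. By \eqref{eq:sparse}, it also gives $\hh(\Theta[\set B^\cp])\approx0$. The pair $(W,\Theta[\set B^\cp])$ determines both the answer to the uniform array $C_1+\Theta$ and its rows outside $\set B$. Therefore
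\[
\hh(C_1\mid A_1,C_1[\set B^\cp])\ge\hh(\Theta\mid W,\Theta[\set B^\cp])\approx\eps.
\]

\emph{Linear runs.} Let the candidate be $p(\ell)$. For $j\ne n$, choose a set $\set J$ of $k-1$ databases that avoids $j$ and $n$. By \eqref{eq:tight} and \eqref{eq:blind}, the triple $(C_n[\set B^\cp],\ell(W),C_{\set J})$ nearly determines $A_j$. This triple is equivalent to $(C_j[\set B^\cp],\ell(C_j),C_{\set J})$, and $C_{\set J}$ is independent of $C_j$. Hence
\begin{equation}\label{eq:lin}
\hh\bigl(A_j\mid C_j[\set B^\cp],\ell(C_j)\bigr)\approx0.
\end{equation}
For $j=1$ we obtain $\hh(A_1\mid C_1[\set B^\cp])\lesssim\eps$, which is equivalent to the second relation in \eqref{eq:B}. For $k<j<n$, combine \eqref{eq:blind} and \eqref{eq:lin} through \eqref{eq:common}, conditionally on $\ell(C_j)$ and $C_j[(\set B\cup\set B_j)^\cp]$. This shows that these two variables nearly determine $A_j$. So $\rho\approx\hh(A_j\mid\ell(C_j))\lesssim1-\nu(\set B\cup\set B_j)$, which gives \eqref{eq:same}.

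Finally, in any run, \eqref{eq:blind} and \eqref{eq:same} show that $(C_1[\set B^\cp],C_{[2:k]})$ nearly determines all answers other than $A_1$. Together with $A_1$, it therefore nearly determines $\phi^{(v)}(C_1)$. Since $C_{[2:k]}$ is independent of $C_1$, the third relation in \eqref{eq:B} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv2}]
The encoding is systematic by Lemma~\ref{lem:pert}. The quantities in \eqref{eq:B} depend only on the joint law of $(Q_1,\set B)$ in run $v$, and $Q_1$ has the same law in all runs. We may therefore extend $Q_1$ by sets $\set S_1,\dots,\set S_\mu$ such that \eqref{eq:B} holds for every $v$ with $\set S_v$ in place of $\set B$.

Given $C_1[\set S_v^\cp]$, the answer $A_1$ has entropy $\lesssim\eps$, and it nearly determines $\phi^{(v)}(C_1[\set S_v])$. The latter has entropy $\approx\eps$, because a nonconstant polynomial of degree at most $g$ takes each value with probability at most $g/q$. Hence
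\[
\hh\bigl(A_1\mid C_1[\set S_v^\cp],\ \phi^{(v)}(C_1[\set S_v])\bigr)\approx0.
\]
Let $u\ne v$ and $\set S=\set S_u\cap\set S_v$. By the last display, the pair $(C_1[\set S^\cp],\phi^{(v)}(C_1[\set S]))$ nearly determines $A_1$. By \eqref{eq:B} for $u$, it then nearly determines $\phi^{(u)}(C_1[\set S])$. The two candidates are nonparallel, so by Lemma~\ref{lem:alg} the pair nearly determines $C_1[\set S]$. Thus $2\nu(\set S)\lesssim\nu(\set S)$, that is, $\nu(\set S_u\cap\set S_v)\approx0$.

The $\mu$ sets each have relative size $\approx\eps$ and have negligible overlaps, so $\mu\eps\le1$. Moreover, by Lemma~\ref{lem:pert} and the chain rule,
\[
3\eps\approx\hh(C_1\mid A_1)\ge\sum_v\hh\Bigl(C_1[\set S_v]\Bigm|A_1,C_1\bigl[\textstyle\bigcup_{u<v}\set S_u\bigr]\Bigr)\gtrsim\displaystyle\sum_v\hh\bigl(C_1\mid A_1,C_1[\set S_v^\cp]\bigr)\gtrsim\mu\eps.
\]
Hence $\mu\le3$. Since there is an essentially nonlinear candidate, $\mu=3$, and therefore $\eps\le1/3$.
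\end{proof}

The assumption on the characteristic was used only for Lemma~\ref{lem:char} and \eqref{eq:psi}. Both hold in every characteristic for a product of two or more distinct variables. Theorem~\ref{thm:main} is therefore valid in every characteristic when the candidates are multilinear monomials, as in the quadratic PMC problem of \cite{OLRK}. We have not computed the constant $\eta$ for $f=2$, and we do not determine the exact capacity in the second case of Theorem~\ref{thm:main}. In particular, we do not know whether the rate $5/8$ of Example~\ref{ex:42} is optimal.

\begin{thebibliography}{19}

\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. 36th IEEE Symp. Found. Comp. Sci.}, 1995, pp. 41--50.

\bibitem{SJpir} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp. 4075--4088, 2017.

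\bibitem{BU} K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, pp. 1945--1956, 2018.

\bibitem{SJpc} H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, pp. 3880--3897, 2019.

\bibitem{MM} M.~Mirmohseni and M.~A. Maddah-Ali, ``Private function retrieval,'' in \emph{Proc. Iran Workshop Commun. Inf. Theory}, 2018.

\bibitem{OLRKlin} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Capacity of private linear computation for coded databases,'' in \emph{Proc. 56th Allerton Conf. Commun., Control, Comput.}, 2018, pp. 813--820.

\bibitem{YLR} Y.~Yakimenka, H.-Y. Lin, and E.~Rosnes, ``On the capacity of private monomial computation,'' 2020, arXiv:2001.06320.

\bibitem{OLRKrep} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``On the capacity of private nonlinear computation for replicated databases,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2019, arXiv:2307.01772.

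\bibitem{Kar} D.~Karpuk, ``Private computation of systematically encoded data with colluding servers,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018, pp. 2112--2116.

\bibitem{RK} N.~Raviv and D.~A. Karpuk, ``Private polynomial computation from Lagrange encoding,'' 2018, arXiv:1812.04142.

\bibitem{OLRK} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Private polynomial computation for noncolluding coded databases,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019, pp. 1677--1681, arXiv:1901.10286.

\bibitem{OLRKfull} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Private function computation for noncolluding coded databases,'' 2020, arXiv:2003.10007.

\bibitem{ZYTL} J.~Zhu, Q.~Yan, X.~Tang, and S.~Li, ``Symmetric private polynomial computation from Lagrange encoding,'' 2020, arXiv:2010.09326.

\bibitem{BW} K.~Blackwell and M.~Wootters, ``Limitations to computing quadratic functions on Reed-Solomon encoded data,'' 2025, arXiv:2505.08000.

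\bibitem{ZTSL} R.~Zhou, C.~Tian, H.~Sun, and T.~Liu, ``Capacity-achieving private information retrieval codes from MDS-coded databases with minimum message size,'' 2019, arXiv:1903.08229.

\bibitem{Ruz} I.~Z. Ruzsa, ``Sumsets and entropy,'' \emph{Random Struct. Algorithms}, vol.~34, no.~1, pp. 1--10, 2009.

\bibitem{Tao} T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol.~19, no.~4, pp. 603--639, 2010.

\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, pp. 1440--1452, 1998.

\bibitem{GMT} B.~Green, F.~Manners, and T.~Tao, ``Sumsets and entropy revisited,'' 2023, arXiv:2306.13403.

\end{thebibliography}
\end{document}
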